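\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Dir}{\operatorname{Dir}}
\newcommand{\KL}{D_{KL}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}

\begin{document}
\title{When Balanced Samples Are Less Uncertain:\\ The Least Prior for Classification Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classification uncertainty of a training set is half the posterior mean of the Kullback--Leibler divergence from the empirical distribution to the true one. It was introduced to bound generalization error, together with the claim that more uniform samples are less uncertain. We ask which priors make this claim true, and find that the answer is governed by the constant $a=(3+\sqrt3)/6$. First, a symmetric Dirichlet prior satisfies the claim if and only if its parameter is at least $a$. In that case the whole posterior law of the divergence is ordered, at every sample size. Then we show that the threshold extends beyond the Dirichlet family. Every prior that satisfies the claim is bounded by a multiple of $\Dir(a)$ away from the uniform distribution. If it has a positive $C^2$ density, it is a Schur-concave tilt of $\Dir(a)$. Finally, we prove that requiring the claim multiplies the best asymptotic worst-case uncertainty by exactly $1+1/\sqrt3$, and we determine the unconstrained optimum to second order.
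\end{abstract}

\noindent\textbf{Keywords:} generalization, classification uncertainty, majorization, Dirichlet prior, Wright--Fisher diffusion.

\section{Introduction}\label{sec:intro}
Most generalization bounds fix the data distribution and treat the training set as random. They describe a typical sample, and so they do not say whether one observed training set is more reliable than another. Qi~\cite{qi} instead conditions on the empirical distribution $q$ and treats the true distribution $\bar q$ as random. For a loss with values in $[0,L]$, Theorem~2 of~\cite{qi} bounds the generalization error by
\begin{equation}\label{eq:qi}
\Pr(\mathrm{gen}(\ell,f_\theta)\ge\epsilon\mid q)\le\frac{L^2C(q)}{\epsilon^2},\qquad C(q)=\tfrac12\E[\KL(q\|\bar q)\mid q].
\end{equation}
The quantity $C(q)$ is called the classification uncertainty. The same paper argues heuristically that $C(q)$ decreases as $q$ becomes more uniform, and proposes it as a score for the reliability of a dataset.

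The expectation in~\eqref{eq:qi} needs a prior on $\bar q$, which~\cite{qi} does not specify. The choice matters even for two cells and four observations: under the Jeffreys prior, the counts $(2,2)$ are more uncertain than the counts $(1,3)$. At the other extreme, a prior that is sure of the uniform distribution satisfies the claim trivially. This raises the question of the present paper. \emph{How strongly must a prior favor uniformity before more uniform samples are always less uncertain?}

We call a prior with this property \emph{monotone}, and we compare samples by majorization. Let $k$ be the size of the instance space, let $n$ be the sample size, and put
\[
a=\frac{3+\sqrt3}{6}=0.7886\ldots
\]
Our results are the following.
\begin{itemize}
\item The symmetric Dirichlet prior $\Dir(\alpha)$ is monotone if and only if $\alpha\ge a$, for every $k\ge2$. Thus the claim of~\cite{qi} holds for the flat prior and fails for the Jeffreys prior.
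\item Every monotone prior, with no regularity assumed, is bounded by a multiple of $\Dir(a)$ outside each neighborhood of the uniform distribution.
\item Among monotone priors with a positive $C^2$ density, $\Dir(a)$ is the least concentrated. The density of any other with respect to $\Dir(a)$ is Schur-concave.
\item The smallest worst-case uncertainty is asymptotically $(k-1)/(4n)$ over all priors, and $1+1/\sqrt3$ times this over monotone priors. The constant $a$ also gives the second-order term of the unconstrained optimum.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:pre} fixes notation. Section~\ref{sec:dir} treats Dirichlet priors. Sections~\ref{sec:bound} and~\ref{sec:least} prove the two results on general monotone priors. Section~\ref{sec:app} applies them to~\eqref{eq:qi}, Section~\ref{sec:num} gives a numerical illustration, and Section~\ref{sec:con} concludes.

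\section{Related Work}\label{sec:related}
In statistical terms, $4nC(q)$ is the posterior mean deviance of a multinomial model~\cite{dempster,dic}. Expected divergences under Dirichlet laws have closed forms~\cite{montufar,camaglia}. For smooth priors and interior $q$, the second-order behavior of the deviance is described by the Bayesian Bartlett correction~\cite{bickelghosh}. Its frequentist counterpart for multinomials is Williams' correction~\cite{williams}. Lemma~\ref{lem:exp} below is a weak form of these classical expansions. Expansions in the interior cannot settle our question: they also admit $\Dir(\alpha)$ with $\alpha<1-a$, and they give no ordering at finite $n$.

Stochastic orders have been used to compare Dirichlet posteriors across priors and with Gaussian posteriors~\cite{yu,osband}. For fixed $\bar q$, Agrawal~\cite{agrawal} bounds the moment generating function of $n\KL(q\|\bar q)$ by that of a gamma law of shape $k-1$. Our gamma bound is a posterior analogue, in stochastic order. The integral representation of gamma ratios behind it is standard~\cite{karp}. The numbers $(3\pm\sqrt3)/6$ are known as optimal shifts in Stirling's formula~\cite{mortici}, and we claim no novelty for the one-variable Lemma~\ref{lem:beta}.

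The link between second-order minimax problems and principal eigenvalues goes back to Levit~\cite{levit} and Bickel~\cite{bickel}. The closest result to our Theorem~\ref{thm:second} is due to Komaki~\cite{komaki}. He showed that $\Dir(1+1/\sqrt6)$ is asymptotically minimax for a different criterion, the frequentist risk of prediction. We know of no earlier work on which priors order the posterior deviance by the uniformity of the sample.

\section{Preliminaries}\label{sec:pre}
The instance space $\mathcal X\times\mathcal Y$ has $k\ge2$ points. Let $\Delta$ be its probability simplex, $\Delta^\circ$ the relative interior, and $u$ the uniform distribution. Write $O_r=\{p\in\Delta:\|p-u\|_2<r\}$.

A \emph{prior} is a Borel probability measure $\Pi$ on $\Delta$, not depending on $n$, with $\Pi(\Delta^\circ)>0$. We draw $\bar q\sim\Pi$ and then counts $(n_1,\dots,n_k)=nq\sim\operatorname{Multinomial}(n,\bar q)$. The possible values of $q$ are called types, and each has positive probability. We write $\E_p$ for expectation given $\bar q=p$, and set
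\[
T=n\KL(q\|\bar q),\qquad U_n(q)=\E[T\mid q],\qquad V_n(q)=2n\Big(U_n(q)-\frac{k-1}2\Big).
\]
The classification uncertainty at sample size $n$ is then
\begin{equation}\label{eq:CV}
C_n(q)=\frac{U_n(q)}{2n}=\frac{k-1}{4n}+\frac{V_n(q)}{4n^2}.
\end{equation}

Let $S_j(p)$ be the sum of the $j$ largest coordinates of $p$. We say that $p$ is more uniform than $p'$, written $p\prec p'$, if $S_j(p)\le S_j(p')$ for all $j$. For sets, $O\prec O'$ means that $p\prec p'$ for all $p\in O$ and $p'\in O'$. A function is Schur-convex if it is nondecreasing for $\prec$, and Schur-concave if it is nonincreasing. A sum $\sum_ig(p_i)$ with $g$ convex is Schur-convex~\cite{marshall}.

\begin{definition}[Monotone prior]
A prior is monotone if, for all sufficiently large $n$, we have $C_n(q)\le C_n(q')$ for all types $q\prec q'$.
\end{definition}

Let $B(x)=x^2-x+\frac16$, so that $a$ is the larger root of $B$. Let $\psi$ be the digamma function, and define
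\begin{equation}\label{eq:phi}
\phi_\alpha(x)=x\big(\log x-\psi(x+\alpha)\big)+\alpha-\tfrac12=\frac{B(\alpha)}{2x}+O(x^{-2}),\qquad \phi_\alpha(0)=\alpha-\tfrac12.
\end{equation}
The expansion is Stirling's series as $x\to\infty$, and it is locally uniform in $\alpha$. For a Dirichlet prior with parameters $\alpha_1,\dots,\alpha_k$ of sum $A$, we have $\E[\log\bar q_i\mid q]=\psi(n_i+\alpha_i)-\psi(n+A)$. Hence
\begin{equation}\label{eq:dirmean}
U_n(q)=\frac{k-1}2+\sum_i\phi_{\alpha_i}(n_i)-\phi_A(n).
\end{equation}

Throughout, $c$ and $c'$ are positive constants that may change between occurrences. They and the constants in $\lesssim$ may depend on $k$, on the prior and on fixed cutoffs.

\begin{lemma}\label{lem:order}
(i) For every $r>0$ there is $r'>0$ with $O_{r'}\prec\Delta\setminus O_r$.

(ii) Let $g$ be continuous on $\Delta^\circ$. If $\inf_Og\le\sup_{O'}g$ for all open balls $O\prec O'$ in $\Delta^\circ$, then $g$ is Schur-convex.
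\end{lemma}
\begin{proof}
For $1\le j<k$, the function $S_j$ is continuous, and $S_j(p)>j/k=S_j(u)$ unless $p=u$. Compactness gives (i). For (ii), let $p\prec p'\ne u$ and put $p_t=(1-t)p+tu$ with $0<t<1$. Then $S_j(p_t)<S_j(p')$ for all $j<k$, so small balls around $p_t$ and $p'$ are ordered. Shrinking them gives $g(p_t)\le g(p')$. Now let $t\to0$.
\end{proof}

\section{Uncertainty under Dirichlet Priors}\label{sec:dir}
In this section we find the posterior law of $T$ under $\Dir(\alpha)$ and order it. For $z,x,t>0$ put
\[
\beta_\alpha(z)=\frac{ze^{-\alpha z}}{1-e^{-z}},\qquad \kappa_\alpha(x,t)=\frac xt\,\beta_\alpha\Big(\frac tx\Big),\qquad\kappa_\alpha(0,t)=0.
\]

\begin{lemma}\label{lem:beta}
If $\alpha\ge\frac12$, then $\beta_\alpha$ decreases on $(0,\infty)$ from the value $1$. If $\alpha\ge a$, it is convex.
\end{lemma}
\begin{proof}
Put $g(y)=\beta_\alpha(2y)=e^{-(2\alpha-1)y}\,y/\sinh y$ and
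\[
J(y)=\coth y-\frac1y=\sum_{j\ge1}\frac{2y}{y^2+j^2\pi^2}.
\]
The series shows that $J\ge0$ and $J'\le\sum_j2/(j\pi)^2=1/3$. We have $g'/g=-(2\alpha-1+J)$ and $g''/g=(2\alpha-1+J)^2-J'$. Both claims follow, since $(2a-1)^2=1/3$.
\end{proof}

\begin{lemma}\label{lem:laplace}
Under $\Dir(\alpha)$, the function $\Lambda_q(t)=\sum_i\kappa_\alpha(n_i,t)-\kappa_{k\alpha}(n,t)$ is bounded, and for $s\ge0$,
\begin{equation}\label{eq:levy}
\log\E[e^{-sT}\mid q]=-\int_0^\infty(1-e^{-st})\,\Lambda_q(t)\,\frac{e^{-t}}t\,dt.
\end{equation}
\end{lemma}
\begin{proof}
We have $\kappa_\alpha(x,t)=x/t+O(1)$ as $t\to0$, and $\kappa_\alpha(x,t)\to0$ as $t\to\infty$. The poles cancel, so $\Lambda_q$ is bounded. By the Dirichlet integral, the left side of~\eqref{eq:levy} is
\[
\Phi(s)=\sum_i\log\frac{\Gamma(n_i(1+s)+\alpha)}{\Gamma(n_i+\alpha)}-\log\frac{\Gamma(n(1+s)+k\alpha)}{\Gamma(n+k\alpha)}-s\sum_in_i\log q_i.
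\]
The formula $\psi'(y)=\int_0^\infty ze^{-yz}(1-e^{-z})^{-1}dz$ gives
\[
\Phi''(s)=\int_0^\infty te^{-(1+s)t}\Lambda_q(t)\,dt.
\]
Also $\Phi(0)=0$, and $\Phi'(s)\to0$ as $s\to\infty$ because $\psi(y)-\log y\to0$. Integrating twice proves~\eqref{eq:levy}.
\end{proof}

Let $T_q$ denote a variable with the posterior law of $T$ given $q$. Let $G_s$ denote a gamma variable with shape $s$ and scale one.

\begin{theorem}[Ordering of posterior laws]\label{thm:dir}
Let the prior be $\Dir(\alpha)$, and let $n\ge1$.
\begin{enumerate}
\item If $\alpha\ge a$ and $q\prec q'$, then $T_{q'}$ has the law of $T_q+Y$ for some independent $Y\ge0$. In particular, the prior is monotone.
\item If $\alpha\ge\frac12$, then $T_q$ is stochastically smaller than $G_{(k-1)\alpha}$ for every type $q$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\Lambda\ge0$ is bounded, then $\Lambda(t)e^{-t}/t$ is the L\'evy density of a nonnegative infinitely divisible variable. So increasing $\Lambda_q$ in~\eqref{eq:levy} by such a function amounts to adding an independent nonnegative summand.

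For $\alpha\ge a$, the map $x\mapsto\kappa_\alpha(x,t)$ is the perspective of a convex function and is continuous at $0$. It is therefore convex on $[0,\infty)$. Thus $\Lambda_q\le\Lambda_{q'}$, which proves the first claim.

For $\alpha\ge\frac12$, Lemma~\ref{lem:beta} gives $\kappa_\alpha(n_i,t)\le(n_i/t)\beta_\alpha(t/n)$. With $z=t/n$, we obtain
\[
\Lambda_q(t)\le\frac{\beta_\alpha(z)-\beta_{k\alpha}(z)}z=\beta_\alpha(z)\frac{1-e^{-(k-1)\alpha z}}z\le(k-1)\alpha.
\]
The constant function $(k-1)\alpha$ in~\eqref{eq:levy} gives the Laplace transform of $G_{(k-1)\alpha}$.
\end{proof}

\section{Bound on Monotone Priors}\label{sec:bound}
This section shows that no monotone prior puts more mass near the boundary than a multiple of $\Dir(a)$. We first turn monotonicity into a differential inequality for the prior. That inequality allows two boundary exponents, $a$ and $1-a$. We then use samples with an empty cell to exclude the second.

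Let $\Sigma_{ij}(p)=p_i\delta_{ij}-p_ip_j$, and define
\[
\cL=\sum_{i,j}\Sigma_{ij}\partial_i\partial_j+\frac16\Big(\sum_i\frac1{p_i}-1\Big),\qquad
\cA=\sum_{i,j}\Sigma_{ij}\partial_i\partial_j+2a\sum_i(1-kp_i)\partial_i.
\]
Both operators differentiate only along the simplex. The operator $\cA$ generates a Wright--Fisher diffusion and is symmetric with respect to $\mu=\Dir(2a)$.

Put $\omega(p)=\prod_ip_i^a$. Direct differentiation gives $\cL\omega=(B(a)\sum_i1/p_i-B(ka))\omega$. Since $B(a)=0$, the product rule yields
\begin{equation}\label{eq:ground}
\cL(\omega g)=\omega\,\big(\cA g-B(ka)g\big).
\end{equation}
We write $\nu$ for the finite measure $\omega\,\Pi$. Note that $\mu$ is proportional to $\omega\Dir(a)$.

\begin{lemma}\label{lem:exp}
For $\varphi\in C_c^\infty(\Delta^\circ)$, we have $2n\,\E_p[\varphi(q)(T-\frac{k-1}2)]\to\cL\varphi(p)$ uniformly in $p\in\Delta$. Hence, for every prior,
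\begin{equation}\label{eq:weak}
\E[\varphi(q)V_n(q)]\to\int\cL\varphi\,d\Pi,\qquad\E\varphi(q)\to\int\varphi\,d\Pi.
\end{equation}
\end{lemma}
\begin{proof}
Fix a compact neighborhood in $\Delta^\circ$ of the support of $\varphi$. For $p$ outside it, Pinsker's inequality gives $T\ge cn$ whenever $\varphi(q)\ne0$. There are at most $(n+1)^k$ types, each of probability at most $e^{-T}$. So the expectation is exponentially small.

For $p$ inside it, put $\xi=q-p$. Uniformly,
\[
T=n\sum_i\Big(\frac{\xi_i^2}{2p_i}-\frac{\xi_i^3}{6p_i^2}+\frac{\xi_i^4}{12p_i^3}\Big)+O(n\|\xi\|^5).
\]
The multinomial moments are $\E_p\xi_i\xi_j=\Sigma_{ij}/n$ and $\E_p\xi_i^2\xi_j=(1-2p_i)\Sigma_{ij}/n^2$. Fourth moments agree with the Gaussian ones up to $O(n^{-3})$, and $\E_p\|\xi\|^m=O(n^{-m/2})$. Therefore, up to errors $O(n^{-3/2})$,
\begin{align}
\E_pT-\frac{k-1}2&=\frac1n\sum_i\Big(\frac{(1-p_i)^2}{4p_i}-\frac{(1-p_i)(1-2p_i)}{6p_i}\Big)=\frac1{12n}\Big(\sum_i\frac1{p_i}-1\Big),\label{eq:mean}\\
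\E_p\Big[\xi_j\Big(T-\frac{k-1}2\Big)\Big]&=\frac1{2n}\sum_i\Sigma_{ij}\frac{(1-2p_i)-(1-p_i)}{p_i}=0,\notag\\
\E_p\Big[\xi_i\xi_j\Big(T-\frac{k-1}2\Big)\Big]&=\frac1n\sum_l\frac{\Sigma_{il}\Sigma_{jl}}{p_l}=\frac{\Sigma_{ij}}n.\notag
\end{align}
Expand $\varphi(q)$ to second order at $p$. The remainder contributes $O(n^{-3/2})$, which proves the first claim. Integration against $\Pi$ and the law of large numbers give~\eqref{eq:weak}.
\end{proof}

In the next three lemmas, $\Pi$ is monotone.

\begin{lemma}\label{lem:lower}
For every $r>0$ there is $c_r$ such that $V_n(q)\ge-c_r$ for all large $n$ and all types $q\notin O_r$.
\end{lemma}
\begin{proof}
Take $O=O_{r'}\subset\Delta^\circ$ as in Lemma~\ref{lem:order}(i). By monotonicity, it suffices to bound $\max_OV_n$ from below. If $\Pi(O)>0$, choose $\varphi\ge0$ in $C_c^\infty(O)$ with $\int\varphi\,d\Pi>0$. Then $\max_OV_n\ge\E[\varphi V_n]/\E\varphi$, which converges by~\eqref{eq:weak}. If $\Pi(O)=0$, Pinsker's inequality gives $U_n\ge cn$ at a type nearest to $u$.
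\end{proof}

\begin{lemma}\label{lem:facet}
We have $\Pi(\Delta^\circ)=1$. Moreover, for every $i$ and every fixed $\delta>0$,
\[
\Pi\big(p_i\le\varepsilon,\ p_j\ge\delta\text{ for all }j\ne i\big)=O(\varepsilon^{1/2})\qquad(\varepsilon\to0).
\]
\end{lemma}
\begin{proof}
Take $i=1$. Given $\bar q=p$ with $p_1<1$, the event $q_1=0$ has probability $(1-p_1)^n$. On this event, $q'=(q_2,\dots,q_k)$ is the type of a sample from $p'=(p_2,\dots,p_k)/(1-p_1)$. Also $T=-n\log(1-p_1)+T'$, where $T'=n\KL(q'\|p')$. By Lemma~\ref{lem:lower}, for every bounded $\chi\ge0$ and all large $n$,
\begin{equation}\label{eq:facet}
0\le\int_{p_1<1}(1-p_1)^n\,\E_{p'}\Big[\chi(q')\Big(-n\log(1-p_1)-\frac12+\frac cn+T'-\frac{k-2}2\Big)\Big]d\Pi.
\end{equation}

First take $\chi=1$. Bounding the divergence by the chi-squared divergence gives $\E_{p'}T'\le k-2$, so the integrand is uniformly bounded. It tends to zero where $p_1>0$. Where $p_1=0$, its upper limit is at most $-\frac12$, by~\eqref{eq:mean} applied on the support of $p'$. Fatou's lemma gives $\Pi(p_1=0)=0$.

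Next take $\chi$ smooth and compactly supported in the open facet, with $\chi=1$ where all coordinates are at least $\delta$. If $k=2$, keep $\chi=1$. Uniformly in $p'$, we have $\E_{p'}\chi(q')=\chi(p')+O(1/n)$. Lemma~\ref{lem:exp} gives $\E_{p'}[\chi(q')(T'-\frac{k-2}2)]=O(1/n)$. Put
\[
F(x)=\int_{p_1<1}(1-p_1)^x\chi(p')\,d\Pi.
\]
Then~\eqref{eq:facet} gives $-nF'(n)\ge\frac12F(n)-c/n$. Since $F$ is convex, $F(n-1)-F(n)\ge-F'(n)$, and so
\[
\Big(1+\frac1{2n}\Big)F(n)\le F(n-1)+\frac c{n^2}.
\]
Multiply by $\prod_{j<n}(1+\frac1{2j})\asymp\sqrt n$ and sum over $n$. This gives $F(n)=O(n^{-1/2})$. Taking $n=\lfloor1/\varepsilon\rfloor$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:cut}
There are $\chi_j\in C_c^\infty(\Delta^\circ)$ with $0\le\chi_j\le1$ and $\chi_j\to1$ pointwise on $\Delta^\circ$ such that $\int\cA(\chi_jg)\,d\nu\to\int\cA g\,d\nu$ for every $g\in C^\infty(\Delta)$.
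\end{lemma}
\begin{proof}
Let $\zeta$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put
\[
\rho_\delta=\prod_{i<l}\zeta\Big(\frac{p_i+p_l}\delta\Big),\qquad\tau_\varepsilon=\prod_i\zeta\Big(\frac{p_i}\varepsilon\Big).
\]
If $s$ is a sum of distinct coordinates, then $\nabla s^\top\Sigma\nabla s=s(1-s)$ and $\cA s$ is bounded. So for $f=\zeta(s/\delta)$, both $|\cA f|$ and $\nabla f^\top\Sigma\nabla f$ are $O(1/\delta)$.

Use the rule $\cA(fg)=f\cA g+g\cA f+2\nabla f^\top\Sigma\nabla g$ and the Cauchy--Schwarz inequality. They show that $\cA(\rho_\delta g)-\rho_\delta\cA g$ is $O(\|g\|_{C^2}/\delta)$. It vanishes unless two coordinates are at most $2\delta$, and there $\omega\le(2\delta)^{2a}$. Its integral against $\nu$ is thus $O(\delta^{2a-1}\|g\|_{C^2})$.

Now fix $\delta$ and let $\varepsilon\le\delta/4$. In the same way, $\cA(\tau_\varepsilon\rho_\delta g)-\tau_\varepsilon\cA(\rho_\delta g)$ is $O_\delta(\|g\|_{C^2}/\varepsilon)$. It vanishes unless one coordinate is at most $2\varepsilon$ and all the others are at least $\delta/2$. On that set $\omega\le(2\varepsilon)^a$. By Lemma~\ref{lem:facet}, the integral against $\nu$ is $O_\delta(\varepsilon^{a-1/2}\|g\|_{C^2})$.

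Since $a>\frac12$, we may take $\chi_j=\tau_{\varepsilon_j}\rho_{1/j}$ with $\varepsilon_j\to0$ fast enough.
\end{proof}

\begin{theorem}[Bound on monotone priors]\label{thm:dom}
For every monotone prior $\Pi$ and every $r>0$, there is a constant $K_r$ such that $\Pi\le K_r\Dir(a)$ as measures on $\Delta\setminus O_r$.
\end{theorem}
\begin{proof}
It suffices to prove the bound outside $O_{5r}$, for $r$ so small that the closure of $O_{2r}$ lies in $\Delta^\circ$. Let $\eta\ge0$ be smooth, equal to $0$ on $O_r$ and to $1$ outside $O_{2r}$. For smooth $g\ge0$, apply~\eqref{eq:weak} and Lemma~\ref{lem:lower} to $\varphi=\omega\chi_j\eta g$. By~\eqref{eq:ground} and Lemma~\ref{lem:cut}, we get $\int(\cA+c_0)(\eta g)\,d\nu\ge0$, where $c_0>0$ does not depend on $g$. Hence
\begin{equation}\label{eq:sub}
\int(\cA+c_0)g\,d\nu\ge-c\,\|g\|_{C^2(O_{2r})}.
\end{equation}

For a multi-index $l$ with $|l|=m$, let $g_l(p)=p^l/\int p^l\,d\mu$ and $\lambda_m=m(m-1+2ka)$. The Dirichlet moment formula gives the usual coalescent duality relation
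\begin{equation}\label{eq:dual}
\cA g_l=\lambda_m\Big(\sum_i\frac{l_i}m\,g_{l-e_i}-g_l\Big).
\end{equation}
Put $H(l)=\int g_l\,d\nu$ and $R(l)=\|g_l\|_{C^2(O_{2r})}$. By~\eqref{eq:sub} and~\eqref{eq:dual},
\begin{equation}\label{eq:rec}
\Big(1-\frac{c_0}{\lambda_m}\Big)H(l)\le\sum_i\frac{l_i}mH(l-e_i)+cR(l).
\end{equation}
Stirling's formula gives $g_l(p)\lesssim m^ce^{-m\KL(l/m\|p)}$, and each derivative on $O_{2r}$ costs a factor $O(m)$. Thus $R(l)\lesssim m^c$ always, and $R(l)\lesssim m^ce^{-c'm}$ when $l/m\notin O_{3r}$.

Regard $l$ as an urn, and remove its balls one at a time uniformly at random. Let $l^{(j)}$ be the content when $j$ balls remain. Fix $m_0$ with $\lambda_{m_0}\ge2c_0$. Since $\sum_j1/\lambda_j<\infty$, iterating~\eqref{eq:rec} gives
\[
H(l)\lesssim\max_{|l'|=m_0}H(l')+\sum_{j=m_0+1}^m\E R(l^{(j)})\qquad(m\ge m_0).
\]
Suppose that $l/m\notin O_{4r}$. Hoeffding's inequality for sampling without replacement gives $\Pr(l^{(j)}/j\in O_{3r})\le2ke^{-2jr^2/k}$. So the sum is bounded uniformly, and $H(l)\le K$ for a constant $K$. Equivalently, $\int p^l\,d\nu\le K\int p^l\,d\mu$.

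Let $f\ge0$ be continuous and vanish on $O_{4r}$. Its Bernstein polynomials $\sum_{|l|=m}f(l/m)\binom mlp^l$ are nonnegative combinations of these monomials, and they converge uniformly to $f$. Hence $\int f\,d\nu\le K\int f\,d\mu$, and so $\nu\le K\mu$ outside $O_{5r}$. Divide by $\omega$ and use $\Pi(\Delta^\circ)=1$.
\end{proof}

For $\alpha<a$, the density of $\Dir(\alpha)$ with respect to $\Dir(a)$ is unbounded near the boundary. Theorems~\ref{thm:dir} and~\ref{thm:dom} therefore give the exact threshold.

\begin{corollary}\label{cor:thr}
For every $k\ge2$, the prior $\Dir(\alpha)$ is monotone if and only if $\alpha\ge(3+\sqrt3)/6$.
\end{corollary}

\section{The Least Monotone Prior}\label{sec:least}
We now strengthen Theorem~\ref{thm:dom} to an ordering on the whole simplex. Let $X_t$ be the Wright--Fisher diffusion generated by $\cA$, and let $P_t$ be its semigroup~\cite[Ch.~10]{ek}. It is reversible with respect to $\mu$. We use Rinott's theorem~\cite{rinott}: if $g$ is Schur-convex, then so is $p\mapsto\E g(\operatorname{Multinomial}(N,p))$.

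\begin{lemma}\label{lem:wf}
(i) The function $\Psi(p)=\sum_ip_i^{-1/2}$ satisfies $\cA\Psi\le c$ on $\Delta^\circ$. Started in $\Delta^\circ$, the diffusion never reaches the boundary.

(ii) For $t>0$, $P_t$ has a bounded kernel with respect to $\mu$. The kernel is positive for large $t$.

(iii) $P_t$ preserves continuous Schur-concave functions on $\Delta$.
\end{lemma}
\begin{proof}
(i) We have $\cA p_i^{-1/2}=-(a-\frac34)p_i^{-3/2}+(ka-\frac34)p_i^{-1/2}$, which is bounded above because $a>\frac34$. So $\Psi(X_t)-ct$ is a local supermartingale, and $\Psi$ is infinite on the boundary.

(ii) By~\eqref{eq:dual} and symmetry, the $\mu$-orthonormal polynomials of degree $m$ are eigenfunctions of $\cA$ with eigenvalue $-\lambda_m$ (see~\cite{griffiths}). Markov's inequality $\|\nabla g\|_\infty\lesssim m^2\|g\|_\infty$ shows that $|g|\ge\frac12\|g\|_\infty$ on the intersection of $\Delta$ with a ball of radius $c/m^2$. So their supremum norms grow polynomially in $m$, as does their number. The eigenfunction expansion of the kernel therefore converges uniformly, and it tends uniformly to $1$ as $t\to\infty$.

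(iii) For $N>ka$, let $R_Ng(p)=\E g(Z/N)$, where $Z\sim\operatorname{Multinomial}(N,(1-\frac{ka}N)p+\frac{ka}Nu)$. Mixing with $u$ preserves majorization, so $R_N$ preserves Schur-concavity by Rinott's theorem. The polynomials of degree at most $m$ are invariant under $R_N$, and on them $2N(R_N-I)\to\cA$. Hence $R_N^{\lfloor2Nt\rfloor}g\to P_tg$ uniformly for polynomials. All these operators are contractions, so the same holds for continuous $g$.
\end{proof}

\begin{theorem}[Least monotone prior]\label{thm:tilt}
Let $\Pi$ be a monotone prior with a positive $C^2$ density on $\Delta^\circ$. Then $h=d\Pi/d\Dir(a)$ is Schur-concave. No condition at the boundary is required.
\end{theorem}
\begin{proof}
The function $h$ is bounded, by Theorem~\ref{thm:dom} and continuity near $u$. The measure $\nu$ is proportional to $h\mu$. Put $W=\cA h/h$, which is continuous on $\Delta^\circ$.

\emph{Step 1: $W$ is Schur-convex.} By~\eqref{eq:ground}, \eqref{eq:weak} and integration by parts,
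\[
\E[\varphi(q)V_n(q)]\to\int\varphi\,(W-B(ka))\,d\Pi\qquad(\varphi\in C_c^\infty(\Delta^\circ)).
\]
If $O\prec O'$ and $n$ is large, every weighted average of $V_n$ over $O$ is at most every weighted average over $O'$. Passing to the limit gives $\inf_OW\le\sup_{O'}W$, so Lemma~\ref{lem:order}(ii) applies. In particular, $W\ge W(u)$.

\emph{Step 2: $h$ is fixed by the Feynman--Kac semigroup.} For smooth $g$ we have $\int h\,\cA(\chi_jg)\,d\mu=\int\chi_jgWh\,d\mu$. With $g=1$, Lemma~\ref{lem:cut} and Fatou's lemma show that $Wh\in L^1(\mu)$. Dominated convergence then gives $\int h\,\cA g\,d\mu=\int gWh\,d\mu$ for every polynomial $g$. Since $P_s$ preserves polynomials, it follows that
\[
P_th-h=\int_0^tP_s(Wh)\,ds\quad\text{in }L^1(\mu).
\]
Thus $h$ is in the domain of the $L^1$ generator, which maps it to $Wh$. Define
\[
Q_tg(p)=\E\Big[e^{-\int_0^tW(X_s)ds}g(X_t)\ \Big|\ X_0=p\Big].
\]
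Define $Q_t^M$ in the same way with the bounded potential $W_M=\min(W,M)$, for $M\ge W(u)$. Then
\[
Q_t^Mh-h=\int_0^tQ_s^M\big((W-W_M)h\big)\,ds.
\]
The $L^1$ operator norm of $Q_s^M$ is at most $e^{-sW(u)}$, so the right side tends to zero as $M\to\infty$. Hence $Q_th=h$.

\emph{Step 3: $h$ is the principal eigenfunction.} Fix a large $t$. The operator $Q_t=Q_{t/2}^2$ is self-adjoint and positive semidefinite on $L^2(\mu)$. It is dominated by a multiple of $P_t$, so it has a bounded kernel and is compact. By Lemma~\ref{lem:wf}(i), the exponential weight is almost surely positive. By Lemma~\ref{lem:wf}(ii), $Q_t$ is therefore positivity improving. The Perron--Frobenius theorem shows that its top eigenvalue is simple, with a positive eigenfunction. This eigenfunction is not orthogonal to $h$, so it is a multiple of $h$. Consequently $Q_t^j1$ converges in $L^2(\mu)$ to a positive multiple of $h$.

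\emph{Step 4: conclusion.} Let $\mathcal K$ be the $L^2(\mu)$-closure of the nonnegative continuous Schur-concave functions on $\Delta$. It is preserved by $P_s$, by Lemma~\ref{lem:wf}(iii). The function $e^{-sW_M}$ is the bounded pointwise limit, as $\varepsilon\to0$, of $p\mapsto e^{-sW_M((1-\varepsilon)p+\varepsilon u)}$. These functions are continuous on $\Delta$ and Schur-concave, so multiplication by $e^{-sW_M}$ also preserves $\mathcal K$. By Trotter's product formula, $Q_t^M$ preserves $\mathcal K$, and so does its limit $Q_t$. Step~3 now gives $h\in\mathcal K$.

For $O\prec O'$, the $\mu$-average of any member of $\mathcal K$ over $O$ is at least its average over $O'$. Lemma~\ref{lem:order}(ii), applied to $-h$, completes the proof.
\end{proof}

Not every Schur-concave tilt is monotone. Indeed, suppose that $h$ in Theorem~\ref{thm:tilt} is constant near $u$. Then $W\ge W(u)=0$ and $\int Wh\,d\mu=0$. So $W=0$, and $h$ is constant everywhere by Step~3.

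\section{Application to Generalization Bounds}\label{sec:app}
In this section we use the preceding results to find how small the bound~\eqref{eq:qi} can be, with and without monotonicity.

\subsection{An Exponential Tail}
Pinsker's inequality gives $\mathrm{gen}(\ell,f_\theta)\le L\sqrt{T/(2n)}$ for all hypotheses at once. So under $\Dir(\alpha)$ with $\alpha\ge\frac12$, Theorem~\ref{thm:dir} gives, for every sample,
\[
\Pr\Big(\sup_\theta\mathrm{gen}(\ell,f_\theta)\ge\epsilon\ \Big|\ q\Big)\le\Pr\Big(T_q\ge\frac{2n\epsilon^2}{L^2}\Big)\le\Pr\Big(G_{(k-1)\alpha}\ge\frac{2n\epsilon^2}{L^2}\Big).
\]
This replaces the polynomial tail in~\eqref{eq:qi} by an exponential one. For $\alpha\ge a$, the middle term is Schur-convex in $q$ for every $\epsilon$. For the Jeffreys prior, the last term is the chi-squared tail $\Pr(\chi^2_{k-1}\ge4n\epsilon^2/L^2)$.

\subsection{The Price of Monotonicity}
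We measure a prior by its uncertainty on the least favorable sample:
\[
\mathcal W(\Pi)=\limsup_{n\to\infty}\frac{4n}{k-1}\max_qC_n(q).
\]

\begin{theorem}[Price of monotonicity]\label{thm:price}
For every $k\ge2$,
\[
\min_\Pi\mathcal W(\Pi)=1,\qquad\min_{\Pi\ \mathrm{monotone}}\mathcal W(\Pi)=1+\frac1{\sqrt3}.
\]
The minima are attained by $\Dir(\frac12)$ and $\Dir(a)$, respectively.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:dir} gives $\mathcal W(\Dir(\alpha))\le2\alpha$ for $\alpha\ge\frac12$, and $2a=1+1/\sqrt3$. For any prior, apply~\eqref{eq:weak} with $\varphi\ge0$ and $\int\varphi\,d\Pi>0$. It shows that $\max_qV_n(q)$ is bounded below, so $\mathcal W(\Pi)\ge1$ by~\eqref{eq:CV}.

Now let $\Pi$ be monotone, and put $M(x)=\int p_1^x\,d\Pi$. On $O_{1/4}$ we have $p_1\le\frac34$. Hence Theorem~\ref{thm:dom} gives
\[
M(n)\lesssim\Big(\frac34\Big)^n+\frac{\Gamma(n+a)}{\Gamma(n+ka)}\lesssim n^{-(k-1)a}.
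\]
At the type $e_1=(1,0,\dots,0)$ we have $U_n(e_1)=-n(\log M)'(n)$. Since $\log M$ is convex,
\[
\sum_{n<N}\frac{U_n(e_1)}n\ge\log M(1)-\log M(N)\ge(k-1)a\log N-c.
\]
Thus $\limsup_nU_n(e_1)\ge(k-1)a$, and so $\mathcal W(\Pi)\ge2a$.
\end{proof}

\subsection{The Unconstrained Optimum to Second Order}
Many priors attain $\mathcal W=1$. By~\eqref{eq:CV}, they are distinguished by $\max_qV_n(q)$, and here the constant $a$ appears again.

\begin{theorem}[Second-order minimax uncertainty]\label{thm:second}
Over all priors,
\[
\inf_\Pi\ \limsup_{n\to\infty}\ \max_qV_n(q)=-B(ka).
\]
\end{theorem}
\begin{proof}
\emph{Lower bound.} Let $\sigma$ be smooth, convex and nondecreasing, with $\sigma=0$ on $(-\infty,0]$ and $\sigma(1)=1$. Then $g_\varepsilon=\sigma(1-\varepsilon\Psi)$ lies in $C_c^\infty(\Delta^\circ)$ and increases to $1$ as $\varepsilon\to0$. Convexity and Lemma~\ref{lem:wf}(i) give $\cA g_\varepsilon\ge-c\varepsilon$. By~\eqref{eq:ground} and~\eqref{eq:weak},
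\[
\liminf_n\max_qV_n(q)\ge\frac{\int\cL(\omega g_\varepsilon)\,d\Pi}{\int\omega g_\varepsilon\,d\Pi}\ge-B(ka)-\frac{c\varepsilon\,\nu(\Delta)}{\int g_\varepsilon\,d\nu}.
\]
Let $\varepsilon\to0$.

\emph{Upper bound.} Constants in this part depend only on $k$. We have $\psi(x+\frac12)>\log x$ and $B(\frac12)<0$. So by~\eqref{eq:phi} and continuity in $\alpha$, there is $b\in(0,\frac12)$ such that
\[
\phi_b(x)\le-\frac{c'}{x+1}\quad\text{and}\quad\phi_a(x)\le\frac c{(x+1)^2}\qquad\text{for all integers }x\ge0.
\]
The second inequality uses $B(a)=0$.

For $\delta>0$, take the prior with density proportional to $\prod_i(p_i^{a-1}+\delta p_i^{b-1})$. It is a mixture of Dirichlet priors with parameters in $\{a,b\}^k$. The posterior weights are proportional to $\delta^{\#\{i:\alpha_i=b\}}\prod_i\Gamma(n_i+\alpha_i)/\Gamma(n+A)$. Let $w_i$ be the posterior probability that $\alpha_i=b$, and let $y_i=n/(n_i+1)$. Comparing weights that differ only in coordinate $i$ gives
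\begin{equation}\label{eq:odds}
\frac{w_i}{1-w_i}\asymp\delta\,y_i^{a-b}.
\end{equation}
Averaging~\eqref{eq:dirmean} over the mixture, we obtain
\[
V_n(q)\le-B(ka)+O(1/n)+\sum_i\big(cw_i-c'w_iy_i\big)+\sum_i\Big(c(1-w_i)\frac{y_i^2}n-c'w_iy_i\Big).
\]
Here the terms $cw_i$ account for the event $A\ne ka$.

A term of the first sum is positive only if $y_i<c/c'$, and then it is $O(\delta)$ by~\eqref{eq:odds}. For the second sum, note that $y_i/n\le(y_i/n)^{a-b}$. By~\eqref{eq:odds}, its $i$th term is at most
\[
(1-w_i)\,y_i^{1+a-b}\big(c\,n^{b-a}-c'\delta\big),
\]
which is negative for all large $n$. Hence $\limsup_n\max_qV_n(q)\le-B(ka)+O(\delta)$. Let $\delta\to0$.
\end{proof}

\section{Numerical Illustration}\label{sec:num}
The threshold is visible at small counts. Suppose that two cells each hold $x$ observations, and move one observation between them. By~\eqref{eq:dirmean}, under $\Dir(\alpha)$ this changes $U_n$ by
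\[
d_\alpha(x)=\log\frac{(x+1)^{x+1}(x-1)^{x-1}}{x^{2x}}-\frac{x+2\alpha-1}{(x+\alpha)(x+\alpha-1)},
\]
whatever the other counts are. The move makes the sample less uniform, so a negative value contradicts the claim of~\cite{qi}. Table~\ref{tab} evaluates this formula. The example in the introduction is $d_{1/2}(2)=\log\frac{27}{16}-\frac8{15}<0$.

\begin{table}[ht]
\centering
\caption{Values of $x^3d_\alpha(x)$. The limit as $x\to\infty$ is $B(\alpha)$.}\label{tab}
\begin{tabular}{lrrrrr}
\toprule
$\alpha$&$x=1$&$x=2$&$x=5$&$x=10$&limit\\
\midrule
$1/2$ (Jeffreys)&$0.053$&$-0.081$&$-0.083$&$-0.083$&$-0.083$\\
$3/4$&$0.243$&$0.030$&$-0.002$&$-0.012$&$-0.021$\\
$a$&$0.268$&$0.052$&$0.019$&$0.010$&$0$\\
$1$ (flat)&$0.386$&$0.186$&$0.169$&$0.167$&$0.167$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
The statement that balanced samples are less uncertain is a condition on the prior, and $\Dir((3+\sqrt3)/6)$ is its extreme case. This prior satisfies the condition at every sample size. A multiple of it bounds every other monotone prior away from the uniform distribution, and it minimizes the asymptotic worst-case uncertainty among them.

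The scope of these results has three limits. First, the ordering concerns the divergence and the bounds derived from it, and we do not claim it for the generalization error of a particular classifier. Second, the bounds hold for all hypotheses at once, so they are informative only when $n$ is at least of order $k$. Third, Theorem~\ref{thm:tilt} assumes a positive $C^2$ density, whereas Theorems~\ref{thm:dom}, \ref{thm:price} and~\ref{thm:second} need no regularity. Whether Theorem~\ref{thm:tilt} extends to all priors, allowing an atom at $u$, remains open.

\begin{thebibliography}{99}
\bibitem{qi} Qi, B.: Error bounds of supervised classification from information-theoretic perspective. arXiv:2406.04567 (2024)
\bibitem{dempster} Dempster, A.P.: The direct use of likelihood for significance testing. Statistics and Computing 7 (1997; originally 1974)
\bibitem{dic} Spiegelhalter, D.J., Best, N.G., Carlin, B.P., van der Linde, A.: Bayesian measures of model complexity and fit. J. R. Stat. Soc. B 64 (2002)
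\bibitem{montufar} Mont\'ufar, G.F., Rauh, J.: Scaling of model approximation errors and expected entropy distances. arXiv:1207.3399 (2012)
\bibitem{camaglia} Camaglia, F., Nemenman, I., Mora, T., Walczak, A.M.: Bayesian estimation of the Kullback--Leibler divergence for categorical systems using mixtures of Dirichlet priors. arXiv:2307.04201 (2023)
\bibitem{bickelghosh} Bickel, P.J., Ghosh, J.K.: A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument. Ann. Statist. 18 (1990)
\bibitem{williams} Williams, D.A.: Improved likelihood ratio tests for complete contingency tables. Biometrika 63 (1976)
\bibitem{yu} Yu, Y.: Prior ordering and monotonicity in Dirichlet bandits. arXiv:1101.4903 (2011)
\bibitem{osband} Osband, I., Van Roy, B.: Gaussian-Dirichlet posterior dominance in sequential learning. arXiv:1702.04126 (2017)
\bibitem{agrawal} Agrawal, R.: Finite-sample concentration of the multinomial in relative entropy. IEEE Trans. Inf. Theory 66 (2020)
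\bibitem{karp} Karp, D.B., Prilepkina, E.G.: Completely monotonic gamma ratio and infinitely divisible H-function of Fox. Comput. Methods Funct. Theory 16 (2016)
\bibitem{mortici} Mortici, C.: An ultimate extremely accurate formula for approximation of the factorial function. Arch. Math. 93 (2009)
\bibitem{levit} Levit, B.Ya.: On asymptotic minimax estimates of the second order. Theory Probab. Appl. 25 (1980)
\bibitem{bickel} Bickel, P.J.: Minimax estimation of the mean of a normal distribution when the parameter space is restricted. Ann. Statist. 9 (1981)
\bibitem{komaki} Komaki, F.: Asymptotically minimax Bayesian predictive densities for multinomial models. Electron. J. Stat. 6 (2012)
\bibitem{marshall} Marshall, A.W., Olkin, I., Arnold, B.C.: Inequalities: Theory of Majorization and Its Applications, 2nd edn. Springer (2011)
\bibitem{ek} Ethier, S.N., Kurtz, T.G.: Markov Processes: Characterization and Convergence. Wiley (1986)
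\bibitem{rinott} Rinott, Y.: Multivariate majorization and rearrangement inequalities with some applications to probability and statistics. Israel J. Math. 15 (1973)
\bibitem{griffiths} Griffiths, R.C.: A transition density expansion for a multi-allele diffusion model. Adv. Appl. Probab. 11 (1979)
\end{thebibliography}
\end{document}
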